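# Unbiased Gradient Estimation for Variational Auto-Encoders with Unbounded Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz, Titsias, Cemgil and Doucet (2021) estimate the log-likelihood gradient of a variational auto-encoder (VAE) by coupling two importance resampling chains. Their guarantee requires bounded importance weights, which fails for a standard Bernoulli VAE as soon as one encoder variance is below the prior variance. Here, we remove this requirement for the same algorithm. With no moment condition on the weights, its expected running time is finite, and it is unbiased for integrable scores. For square-integrable scores, its variance is finite if and only if a single chain has finite asymptotic variance. For a class of models that includes ReLU VAEs, we turn this criterion into an explicit, sharp threshold on the correlation between the importance samples. Above the threshold, the estimator has finite variance even when importance sampling has infinite variance.

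## 1 INTRODUCTION

A VAE consists of a latent variable model $p_\theta(x,z)$ and an encoder $q_\phi(z\,|\,x)$. Maximum likelihood training needs the posterior expectation
$$\nabla_\theta\log p_\theta(x)=\mathbb E_{p_\theta(z|x)}[\nabla_\theta\log p_\theta(x,z)].\tag{1}$$
Ruiz et al. (2021) estimate it with two coupled Markov chains. Each chain alternates iterated sampling importance resampling (ISIR) with a dependent variant (DISIR), whose candidates have correlation strength $\beta$. Their main result (Proposition 4) gives unbiasedness, finite variance and finite expected time, assuming bounded importance weights and a uniform moment of order $2+\eta$.

That result leaves two questions open. The first is whether the method is valid for typical VAEs. With a Bernoulli likelihood and a ReLU decoder, the weights are unbounded if some encoder variance is below $1$, and they have infinite variance if it is below $1/2$. The second is what DISIR contributes. It is essential in the experiments of Ruiz et al., but their bound does not depend on $\beta$. We answer both questions.

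**Contributions.**

- We bound the expected meeting time for arbitrary weights. As the number of importance samples grows, it tends to the smallest possible value (Proposition 1).
- We give a necessary and sufficient condition for finite variance. Under it, removing the bias costs no efficiency at large lags. The guarantee of Ruiz et al. is a special case, now valid with $\eta=0$ (Proposition 2).
- We find a sharp threshold on $\beta$ for finite variance, and we show that randomizing $\beta$ avoids the need to know it (Proposition 3). For a Bernoulli VAE with smallest encoder variance $s^2\le1/3$, the threshold is $(1-s^2)/(1+s^2)$.

## 2 BACKGROUND

Fix $x,\theta,\phi$ and one coordinate $\partial$ of the gradient. Let $\gamma=\mathcal N(0,I_d)$, and write $\mu(\psi)=\int\psi\,d\mu$. The following setting, which is that of Ruiz et al., is assumed throughout.

**Assumption 1** (Reparameterization and common support). *There is a map $z(\xi)$ that sends $\gamma$ to $q_\phi(\cdot\,|\,x)$. The functions*
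$$w(\xi)=\frac{p_\theta(z(\xi)\,|\,x)}{q_\phi(z(\xi)\,|\,x)},\qquad f(\xi)=\partial\log p_\theta(x,z(\xi))$$
*satisfy $0<w<\infty$, $\gamma(w)=1$ and $\pi(|f|)<\infty$, where $\pi=w\gamma$. Eq. 1 holds, so the quantity to estimate is $\pi(f)$.*

**The kernels.** Fix $K\ge2$ and $\beta\in[0,1)$. A DISIR step places the current point at a uniformly chosen position of a list $\xi_{1:K}$. It fills the list outwards in both directions using $p_\beta(\cdot\,|\,\xi)=\mathcal N(\beta\xi,(1-\beta^2)I)$. It then selects an index $\ell$ with probability proportional to $w(\xi_\ell)$. The new state is $u=(\xi_{1:K},\ell)$, and the new current point is $\xi_\ell$.

Let $D_\beta$ be the resulting kernel on current points. ISIR is $R=D_0$. One iteration applies $P=RD$, that is, $R$ followed by $D=D_\beta$. In Section 3, $\beta$ may also be redrawn independently at each iteration from a discrete law, in which case $D$ is the corresponding mixture.

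**The coupling.** Two chains $u^{(t)}$ and $\bar u^{(t)}$ are initialized independently, each with i.i.d. candidates from $\gamma$ and a uniform index. We call their current points $X_t$ and $Y_t$. The first chain runs alone for $L\ge1$ iterations. From then on, $u^{(L+n)}$ and $\bar u^{(n)}$ advance together. They share $\beta$, the retained position and the Gaussian noise, and their indices are drawn from a maximal coupling. The meeting time is $\tau=\inf\{t\ge L:u^{(t)}=\bar u^{(t-L)}\}$.

**The estimator.** Let $h(u)=\sum_kw(\xi_k)f(\xi_k)/\sum_kw(\xi_k)$ and fix an integer $t_0\ge0$. Algorithm 4 of Ruiz et al. returns the estimator of Vanetti and Doucet (2020),
$$\hat H=\frac1L\Bigg[\sum_{t=t_0}^{t_0+L-1}h(u^{(t)})+\sum_{t=t_0+L}^{\tau-1}\Big(h(u^{(t)})-h(\bar u^{(t-L)})\Big)\Bigg],\tag{2}$$
after $\max(\tau,t_0+L-1)$ iterations.

## 3 COUPLED ISIR-DISIR WITH ARBITRARY WEIGHTS

### 3.1 Running Time

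Let $S_m$ be a sum of $m$ independent copies of $w(\xi)$ with $\xi\sim\gamma$. From a point of weight $y$, ISIR selects a new candidate with probability
$$\alpha(y)=\mathbb E\big[S_{K-1}/(y+S_{K-1})\big].$$
This vanishes as $y\to\infty$, so the meeting probability has no uniform lower bound. We control instead where a chain spends its time. The propositions and lemmas are proved in Appendix B.

**Lemma 1** (Occupation before a stopping time). *There are finite $A,B\ge1$, depending only on $K$ and the law of $w$ under $\gamma$, such that the measure $\Lambda=A\pi+BK\gamma$ has the following properties. Let $X_0\sim\gamma$ and let $(X_t)$ be Markov with kernel $P$ in some filtration. For every stopping time $N$ with finite mean and every $\psi\ge0$,*
$$\mathbb E\sum_{t<N}\psi(X_t)\le\gamma(\psi)+(1+\mathbb EN)\,\Lambda(\psi).\tag{3}$$
*Moreover, $\mathbb E\psi(X_t)\to\pi(\psi)$ for all $\psi\in L^1(\pi+\gamma)$. For all sufficiently large $K$, one can take $A=6$ and $B=1$.*

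Thus each chain spends only a small fraction of its time at large weights, however the two chains depend on each other.

**Proposition 1** (The expected running time is always finite). *Let $M>0$ be large enough that $\delta:=(A+BK/M)\,\pi(w>M)<1/2$. Then*
$$\mathbb E\tau\le L+\frac{1/\alpha(M)+(L+4)\delta}{1-2\delta}<\infty.\tag{4}$$
*As $K\to\infty$, $\mathbb E\tau\to L+1$ uniformly in $\beta$. As $L\to\infty$, $\mathbb E\tau/L\to1$.*

The limit $L+1$ is optimal, since $\tau\ge L+1$ almost surely. The bound of Ruiz et al. remains of order $L+\sup w$ as $K\to\infty$.

### 3.2 Bias and Variance

Define $H_p(\xi)=\mathbb E[\,|h(u^{(1)})|^p\mid X_0=\xi]$.

**Assumption 2** (Integrability of order $p$). *We have $\mathbb E|h(u^{(0)})|^p<\infty$ and $H_p\in L^1(\pi+\gamma)$.*

This holds if $f\in L^p(\pi+\gamma)$. It also holds if $\sup_t\mathbb E|h(u^{(t)})|^p<\infty$, which Ruiz et al. assume with $p=2+\eta$. Both implications are checked in Appendix B.5.

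**Lemma 2** (The Poisson equation has a solution). *For $\psi\in L^1(\pi+\gamma)$, the series $g_\psi=\sum_{n\ge0}(P^n\psi-\gamma P^n\psi)$ converges absolutely in $L^1(\gamma)$, and $g_\psi-Pg_\psi=\psi-\pi(\psi)$ almost everywhere.*

Let $F(\xi)=\mathbb E[h(u^{(1)})\mid X_0=\xi]=Pf(\xi)$. Then $\pi(F)=\pi(f)$, and Assumption 2 gives $F\in L^p(\pi+\gamma)$. With $g=g_F$, define the martingale differences
$$\Delta_t=h(u^{(t+1)})-\pi(f)+g(X_{t+1})-g(X_t),$$
and set
$$\sigma^2(\xi)=\mathbb E[\Delta_0^2\mid X_0=\xi],\qquad v=\pi(\sigma^2)\in[0,\infty].$$
This is the martingale formula for the asymptotic variance of a single chain. When finite, $v$ is the variance in the central limit theorem for stationary averages of $h(u^{(t)})$. It does not depend on the coupling, on $L$ or on $t_0$.

**Proposition 2** (Unbiasedness, and the exact condition for finite variance). *Under Assumption 2 with $p=1$, the estimator $\hat H$ is integrable and $\mathbb E\hat H=\pi(f)$. Under Assumption 2 with $p=2$, the following also hold.*

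*(a) $\operatorname{Var}\hat H<\infty$ if and only if $v<\infty$.*

*(b) If $v<\infty$, then $\mathbb E\tau\cdot\operatorname{Var}\hat H\to v$ as $L\to\infty$.*

*(c) We have $v<\infty$ if $w$ is bounded. The same is true if $f\in L^2(\pi+\gamma)$ and $\gamma\big(w^2(f-\pi(f))^2\big)<\infty$.*

The last integral is the asymptotic variance of self-normalized importance sampling. We show next that DISIR can give $v<\infty$ when this integral diverges.

## 4 A THRESHOLD FOR THE CORRELATION STRENGTH

**Assumption 3** (The log-weights are asymptotically quadratic). *The functions $\log w$ and $f$ are locally bounded, and as $|\xi|\to\infty$,*
$$\log w(\xi)=\Phi(\xi)+o(|\xi|^2),\qquad\log(1+|f(\xi)|)=o(|\xi|^2).$$
*Here $\Phi$ is continuous, $\Phi(t\xi)=t^2\Phi(\xi)$ for $t>0$, and $a:=2\max_{|e|=1}\Phi(e)<1$.*

No smoothness or convexity is required. The weights are unbounded if $a>0$, and $\gamma(w^2)=\infty$ if $a>1/2$. Define
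$$\beta_\star(a)=\begin{cases}\sqrt{1-1/(2a)},&1/2\le a\le2/3,\\[2pt] a/(2-a),&2/3\le a<1.\end{cases}$$

A constant score has zero variance, so a lower bound needs a condition on $f$. We call $f$ *nondegenerate* if, for some unit vector $e$ with $\Phi(e)=a/2$,
$$\limsup_{t\to\infty}\frac1{t^2}\log\int_{|\xi-te|\le1}(f(\xi)-\pi(f))^2\,d\xi\ge0.\tag{5}$$

**Proposition 3** (Sharp threshold). *Let Assumption 3 hold. For all $K\ge2$, $L\ge1$ and $t_0\ge0$, the estimator is unbiased and has finite expected running time. Its variance behaves as follows.*

*(a) It is finite if $a<1/2$, or if $a\ge1/2$ and $\beta>\beta_\star(a)$.*

*(b) It is infinite if $a>1/2$, $\beta<\beta_\star(a)$ and $f$ is nondegenerate.*

*(c) It is finite for every $a<1$ if each iteration draws $\beta=1-2^{-i}$ with probability $2^{-i}$, $i\ge1$.*

The threshold does not depend on $K$. For $a>1/2$ and nondegenerate $f$, no number of independent importance samples gives this estimator a finite variance, whereas two sufficiently correlated samples do.

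## 5 RELATED WORK

The algorithm we analyze is due to Ruiz et al. (2021). It builds on ISIR (Andrieu et al., 2010) and on the coupling estimators of Glynn and Rhee (2014) and Jacob et al. (2020).

General variance guarantees assume geometric (Jacob et al., 2020) or polynomial (Middleton et al., 2020) meeting time tails. Douc et al. (2023, Theorem 11 and Remark 12) use more than two moments of both the meeting time and the test function, and they note that this is stronger than their condition for a central limit theorem. Proposition 2(a) closes that gap for ISIR-DISIR. We borrow their representation of Poisson solutions through couplings in Lemma 2. Papp and Power (2026a,b) study large lags and give efficiency bounds under contractivity.

Bounded weights are necessary for uniform ergodicity of ISIR (Andrieu et al., 2018). For independent Metropolis–Hastings, Deligiannidis and Lee (2018) characterize finite asymptotic variance by a condition like the one in Proposition 2(c). Deligiannidis et al. (2026) analyze couplings of that sampler assuming $\gamma(w^p)<\infty$ for some $p>1$. These works concern independent proposals, whereas our chains also move locally between accepted ISIR proposals. Samsonov et al. (2022) combine ISIR with a local kernel under a drift condition.

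The proposal $p_\beta$ is that of the preconditioned Crank–Nicolson method, for which random step sizes are a known device (Cotter et al., 2013). Kamatani (2017) shows that heavy tails prevent its geometric ergodicity. Carigi et al. (2026) prove mixing of multiproposal versions for Lipschitz log-weights. Closest in spirit to Proposition 3, Sherlock (2024) shows that correlation can weaken the moment requirements of pseudo-marginal chains. We are not aware of an earlier sharp threshold of this kind. Our upper bound uses the resolvent method of Kipnis and Varadhan (1986) and a weighted Poincaré inequality; see Andrieu et al. (2022) for related inequalities.

## 6 EXAMPLES

We take a standard Gaussian prior and the encoder $z(\xi)=m+\Sigma^{1/2}\xi$, with $\Sigma$ diagonal and positive definite.

### 6.1 Probabilistic Principal Component Analysis

Here the posterior is Gaussian, say with precision $\Omega$, and $f$ is a polynomial. Assumption 3 holds with
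$$\Phi(\xi)=\tfrac12\xi^\top(I-\Sigma^{1/2}\Omega\Sigma^{1/2})\xi,\qquad a=1-\lambda_{\min}(\Sigma^{1/2}\Omega\Sigma^{1/2}).$$
Every nonconstant polynomial is nondegenerate. Indeed, translation preserves its top-degree coefficients, so the integral in Eq. 5 is bounded away from zero by equivalence of norms in finite dimension.

### 6.2 Variational Auto-Encoder

Consider a Bernoulli likelihood whose logits come from a ReLU network. The logits are Lipschitz in $z$, so $\log p_\theta(x\,|\,z)=O(1+|z|)$, and the scores grow at most polynomially. Therefore
$$\log w(\xi)=\tfrac12\xi^\top(I-\Sigma)\xi+O(1+|\xi|).$$
Assumption 3 holds with $a=1-s^2$, where $s^2=\min_i\Sigma_{ii}$. The threshold depends on neither the decoder nor the dimension:

| Smallest encoder variance $s^2$ | $1/2$ | $0.4$ | $1/3$ | $0.1$ | $0.01$ |
|---|---|---|---|---|---|
| Threshold $\beta_\star$ | $0$ | $0.408$ | $0.5$ | $0.818$ | $0.980$ |

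The lower bound applies to the actual gradient. Suppose that the $i$-th logit is unbounded along the line through $m$ in a coordinate direction of smallest encoder variance. The score of its output bias is $x_i$ minus the sigmoid of that logit. On a sequence of unit balls along the line, the sigmoid tends uniformly to $0$ or to $1$, while its posterior mean lies in $(0,1)$. Hence Eq. 5 holds.

## 7 DISCUSSION

Coupled ISIR-DISIR does not need bounded weights, and its variance is finite exactly when the asymptotic variance of the underlying chain is. For VAEs with concentrated encoders, this gives a rigorous reason to correlate the importance samples, and it says how much correlation is needed.

We have not treated the critical value $\beta=\beta_\star$. Also, although the threshold is free of the dimension, the variance and the bound in Eq. 4 may grow rapidly with it.

## A PROPERTIES OF THE KERNELS

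We write $\tilde\psi=\psi-\pi(\psi)$. Inner products and unlabelled norms are those of $L^2(\pi)$. The letter $C$ denotes a finite constant that may change between occurrences.

**Symmetry and domination.** Let $\xi_{1:K}$ be the stationary chain with transition $p_\beta$, and abbreviate $w_k=w(\xi_k)$, and likewise for other functions. Since $p_\beta$ is $\gamma$-reversible,
$$\gamma(\varphi\,D_\beta\psi)=\frac1K\,\mathbb E\bigg[\sum_i\varphi_i\;\frac{\sum_kw_k\psi_k}{\sum_kw_k}\bigg].$$
Replacing $\varphi$ by $w\varphi$ shows that $D_\beta$ is $\pi$-reversible and positive semidefinite. Taking $\varphi=1$ gives $\gamma D_\beta\le K\gamma$. These properties pass to mixtures, so
$$\gamma D\le K\gamma,\qquad\gamma P^t\le K^{2t}\gamma.\tag{6}$$

**Dirichlet forms.** Let $\mathcal E_{D}(\varphi)=\langle\varphi,\varphi-D\varphi\rangle$, and similarly for other kernels. The same identity gives
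$$\mathcal E_{D_\beta}(\varphi)=\frac1K\,\mathbb E\min_c\sum_kw_k(\varphi_k-c)^2.$$
Keeping only $k=1,2$ and using $w_1w_2/(w_1+w_2)\ge(w_1\wedge w_2)/2$, we obtain
$$\mathcal E_{D_\beta}(\varphi)\ge\frac1{2K}\iint\big(w(\xi)\wedge w(\zeta)\big)(\varphi(\xi)-\varphi(\zeta))^2\,p_\beta(\zeta\,|\,\xi)\,d\zeta\,\gamma(d\xi).\tag{7}$$
Let $\omega=(w\wedge1)\gamma$. Since $y\wedge y'\ge(y\wedge1)(y'\wedge1)$, the case $\beta=0$ yields
$$\omega(\varphi^2)\le C\,\mathcal E_R(\varphi)\qquad\text{whenever }\omega(\varphi)=0.\tag{8}$$

**Splitting the ISIR step.** Put $r=1-\alpha$. This function is increasing and vanishes at $0+$. We fix $\varepsilon\in(0,1]$ with $r(\varepsilon)\le1/(2K)$. The ISIR kernel is
$$R(\xi,d\zeta)=r(w(\xi))\,\delta_\xi(d\zeta)+k(\xi,\zeta)\,\gamma(d\zeta),\qquad k(\xi,\zeta)=\mathbb E\frac{(K-1)w(\zeta)}{w(\xi)+w(\zeta)+S_{K-2}}.$$
Let $\bar k(y)=(K-1)\,\mathbb E[y/(y+S_{K-2})]$, so that $r\le\bar k\le K$. Using Jensen's inequality for the lower bound,
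$$\frac{K-1}{w(\xi)+K-1}\,(w(\zeta)\wedge1)\le k(\xi,\zeta)\le\bar k(w(\zeta)).$$
Write $P=Q+U$, where $Q(\xi,\cdot)=r(w(\xi))D(\xi,\cdot)$, and let $\nu=\bar k(w)\gamma$. Then
$$\frac{K-1}{w(\xi)+K-1}\,\omega D\le U(\xi,\cdot)\le\nu D,\qquad\gamma Q\le\nu D.\tag{9}$$

The measure $\omega D$ is equivalent to $\pi D=\pi$, so $P$ is irreducible and aperiodic. An irreducible aperiodic chain with invariant probability $\pi$ converges in total variation from $\pi$-almost every point (Roberts and Rosenthal, 2004, Theorem 4). Hence $\gamma P^t\to\pi$ in total variation.

**Meeting.** Let $T\ge1$ be the number of the first coupled iteration whose ISIR step selects the same new candidate in both chains. The following DISIR step produces identical states, and the chains then stay equal. Thus $\tau\le L+T$.

Let $\mathcal G_t$ be generated by $u^{(i)}$ for $i\le t$ and $\bar u^{(n)}$ for $n\le t-L$. The maximal coupling selects a common index with the smaller of its two probabilities. Therefore, on $\{T>n\}$,
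$$\mathbb P(T=n+1\mid\mathcal G_{L+n})=\alpha\big(w(X_{L+n})\vee w(Y_n)\big).\tag{10}$$
The chains $X$ and $Y$ are Markov with kernel $P$ in the filtrations $(\mathcal G_t)$ and $(\mathcal G_{L+n})$, respectively. This construction also makes sense for $L=0$.

## B PROOFS OF PROPOSITIONS AND LEMMAS

### B.1 Proof of Lemma 1

We first find $A$ and $B$ such that
$$\bar k(y)+BK\,r(y)\le A\,y\alpha(y)+B\qquad\text{for all }y>0.\tag{11}$$
For any $K$, take $B=2K$ and $A=2K^2/(\varepsilon\alpha(\varepsilon))$. If $y\le\varepsilon$, the left side is at most $2K$. If $y>\varepsilon$, it is at most $K+2K^2$, and Eq. 11 follows because $y\alpha(y)$ is increasing.

For large $K$, note that $\gamma(e^{-\lambda w})=1-\lambda+o(\lambda)$ as $\lambda\downarrow0$. By Chernoff's bound, $\mathbb P(S_{K-2}<K/2)$ decays exponentially, so it is eventually at most $1/(2K)$. In that case,
$$\bar k(y)+Kr(y)\le1+\frac{2Ky}{y+K/2},\qquad\alpha(y)\ge\frac34\cdot\frac{K/2}{y+K/2},$$
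which gives Eq. 11 with $A=6$ and $B=1$.

Now let $\Lambda_0=A\pi+B\gamma D\le\Lambda$. We have $\pi Q=\pi-(w\alpha(w)\gamma)D$, and Eq. 6 gives $\gamma DQ\le K(r(w)\gamma)D$. Hence Eq. 11 implies $\nu D+\Lambda_0Q\le\Lambda_0$. Iterating,
$$\sum_{n\ge0}\nu DQ^n\le\Lambda.\tag{12}$$

Let $\mu_t=\mathbb P(X_t\in\cdot\,,\,t<N)$. By Eq. 9,
$$\mu_{t+1}\le\mu_tP\le\mu_tQ+\mathbb P(t<N)\,\nu D.$$
Since $\mu_0\le\gamma$, induction gives, for $t\ge1$,
$$\mu_t\le\nu DQ^{t-1}+\sum_{i<t}\mathbb P(i<N)\,\nu DQ^{t-1-i}.$$
Summing over $t$ and using Eq. 12 proves Eq. 3.

The same display with $N=\infty$ gives $\gamma P^t\le2\Lambda$ for all $t\ge1$. So $\psi(X_t)$ is uniformly integrable for $\psi\in L^1(\pi+\gamma)$, and total variation convergence yields $\mathbb E\psi(X_t)\to\pi(\psi)$. ∎

### B.2 Proof of Proposition 1

Let $L\ge0$. Summing Eq. 10 over $n$ gives
$$\mathbb E\sum_{n<T}\mathbf 1\{w(X_{L+n})\vee w(Y_n)\le M\}\le1/\alpha(M).$$
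Because $\gamma(w>M)\le\pi(w>M)/M$, both $\gamma(w>M)$ and $\Lambda(w>M)$ are at most $\delta$.

Put $T_m=T\wedge m$. Apply Eq. 3 with $\psi=\mathbf 1\{w>M\}$, first to $X$ with $N=L+T_m$ and then to $Y$ with $N=T_m$. Adding the three bounds,
$$\mathbb ET_m\le1/\alpha(M)+(L+4)\delta+2\delta\,\mathbb ET_m.$$
Rearranging and letting $m\to\infty$ bounds $\mathbb ET$ by the fraction in Eq. 4.

For the limit in $K$, take $A=6$, $B=1$ and $M=cK$ with $c>0$. Then $\delta\to0$, and $\alpha(cK)\to1/(1+c)$ by the law of large numbers. Neither quantity involves $\beta$. Since $c$ is arbitrary, $\mathbb ET\to1$ uniformly in $\beta$.

For fixed $K$, we have $\limsup_{L\to\infty}\mathbb ET/L\le\delta/(1-2\delta)$. Letting $M\to\infty$ gives $\mathbb ET=o(L)$. ∎

### B.3 Proof of Lemma 2

Run the coupling with $L=0$. Since $Y_0$ is independent of $X_0$,
$$P^n\psi(X_0)-\gamma P^n\psi=\mathbb E\big[(\psi(X_n)-\psi(Y_n))\mathbf 1\{n<T\}\bigm|X_0\big].$$
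The $L^1(\gamma)$ norms of these terms sum to at most $\mathbb E\sum_{n<T}(|\psi(X_n)|+|\psi(Y_n)|)$. This is finite by Eq. 3, because $\mathbb ET<\infty$.

The operator $I-P$ is bounded on $L^1(\gamma)$ by Eq. 6. It maps the sum of the first $n$ terms to $\psi-P^n\psi$. This converges to $\psi-\pi(\psi)$, since the terms of the series vanish and $\gamma P^n\psi\to\pi(\psi)$ by Lemma 1. ∎

### B.4 Lemma 3 and its Proof

For $\psi\in L^2(\pi+\gamma)$, define
$$V(\psi)=\int\operatorname{Var}\big(g_\psi(X_1)\mid X_0=\xi\big)\,\pi(d\xi).$$
We have $\Delta_0=[h(u^{(1)})-F(X_0)]+[g(X_1)-Pg(X_0)]$. If $f\in L^2(\pi+\gamma)$, we also have $g_f=g_F+f-\gamma(f)$. Under Assumption 2 with $p=2$, it follows that
$$v<\infty\iff V(F)<\infty\iff V(f)<\infty,\tag{13}$$
where the second equivalence requires $f\in L^2(\pi+\gamma)$. Let $\mathcal E=\mathcal E_R+\mathcal E_D$.

**Lemma 3** (A criterion for finite asymptotic variance). *Let $\psi\in L^2(\pi+\gamma)$. Suppose that $\langle\tilde\psi,\varphi\rangle^2\le C_0\,\mathcal E(\varphi)$ for all $\varphi\in L^2(\pi)$ with $\omega(\varphi)=0$. Then $V(\psi)\le4C_0$.*

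*Proof.* Adding a constant to $\varphi$ changes neither side, so the hypothesis holds for all $\varphi\in L^2(\pi)$. Since $R$ and $D$ are positive self-adjoint contractions,
$$\langle\varphi,P\varphi\rangle=\langle R\varphi,D\varphi\rangle\le\tfrac12\big(\|R\varphi\|^2+\|D\varphi\|^2\big)\le\tfrac12\big(\langle\varphi,R\varphi\rangle+\langle\varphi,D\varphi\rangle\big).$$
Thus $\mathcal E_P\ge\mathcal E/2$.

For $\lambda\in(0,1)$, let $\varphi_\lambda=\sum_n\lambda^nP^n\tilde\psi$, so that $\varphi_\lambda-\lambda P\varphi_\lambda=\tilde\psi$. Then
$$\langle\tilde\psi,\varphi_\lambda\rangle\ge\lambda\,\mathcal E_P(\varphi_\lambda)\ge\frac{\lambda}{2C_0}\langle\tilde\psi,\varphi_\lambda\rangle^2,$$
so $\langle\tilde\psi,\varphi_\lambda\rangle\le2C_0/\lambda$. Consequently,
$$\|\varphi_\lambda\|^2-\|P\varphi_\lambda\|^2\le\|\varphi_\lambda\|^2-\|\varphi_\lambda-\tilde\psi\|^2\le4C_0/\lambda.$$
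The left side equals $\frac12\mathbb E(\varphi_\lambda(\zeta)-\varphi_\lambda(\zeta'))^2$, where $\xi\sim\pi$ and $\zeta,\zeta'$ are conditionally independent draws from $P(\xi,\cdot)$.

By Lemma 2, $\varphi_\lambda-\gamma(\varphi_\lambda)\to g_\psi$ in $L^1(\gamma)$ as $\lambda\uparrow1$, and hence almost everywhere along a sequence. Both $\zeta$ and $\zeta'$ have law $\pi$, so Fatou's lemma completes the proof. ∎

### B.5 Proof of Proposition 2

**On Assumption 2.** Jensen's inequality gives $H_p\le P|f|^p$ and $\mathbb E|h(u^{(0)})|^p\le K\gamma(|f|^p)$. So $f\in L^p(\pi+\gamma)$ is sufficient. Also, $\mathbb E|h(u^{(t+1)})|^p=\gamma P^tH_p$, and total variation convergence gives $\pi(H_p)\le\liminf_t\gamma P^tH_p$. So a uniformly bounded $p$-th moment is sufficient too.

**Reduction to $t_0=1$.** By Assumption 2 and Eq. 6, each $h(u^{(t)})$ is in $L^p$. For all large $n$,
$$L\hat H=\sum_{t=t_0}^{L+n}h(u^{(t)})-\sum_{t=t_0}^nh(\bar u^{(t)}).$$
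Changing $t_0$ therefore adds or removes a fixed number of terms $h(u^{(t)})-h(\bar u^{(t)})$. These have mean zero and $L^p$ norms bounded independently of $L$. We may thus take $t_0=1$, so that
$$Z:=L\hat H=\sum_{t=1}^Lh(u^{(t)})+\sum_{n\ge0}\big(h(u^{(L+n+1)})-h(\bar u^{(n+1)})\big),\tag{14}$$
where the terms with $n\ge T$ vanish.

**Unbiasedness.** The event $\{n<T\}$ belongs to $\mathcal G_{L+n}$. So the $L^1$ norms of the terms of the series sum to at most
$$\mathbb E\sum_{n<T}\big(H_1(X_{L+n})+H_1(Y_n)\big),$$
which is finite by Eq. 3. The two chains have the same marginal laws, so the expectations telescope. By Lemma 1,
$$\mathbb EZ=\lim_{n\to\infty}\sum_{t=n}^{n+L-1}\mathbb EF(X_t)=L\pi(f).$$
The same argument shows that, for bounded $\psi$,
$$L\pi(\psi)=\sum_{t<L}\mathbb E\psi(X_t)+\mathbb E\sum_{n<T}\big(\psi(X_{L+n})-\psi(Y_n)\big).\tag{15}$$

**Part (a), sufficiency.** Suppose $v<\infty$. We first show that $g\in L^2(\gamma)$.

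For almost every $\xi$, both $\sigma^2(\xi)$ and $H_2(\xi)$ are finite, so $P(g^2)(\xi)<\infty$. The lower bound in Eq. 9 then gives $\omega D(g^2)<\infty$. With $Q_\varepsilon=\mathbf 1\{w\le\varepsilon\}Q$, the Poisson equation reads
$$g-Q_\varepsilon g=\tilde F+Ug+\mathbf 1\{w>\varepsilon\}Qg.$$
The right side is in $L^2(\gamma)$, because $F\in L^2(\gamma)$ and
$$|Ug|\le\nu D(|g|)\le K^2\gamma(|g|),\qquad\gamma\big(\mathbf 1\{w>\varepsilon\}(Qg)^2\big)\le\varepsilon^{-1}\omega D(g^2).$$
By Eq. 6, $Q_\varepsilon$ has norm at most $Kr(\varepsilon)\le1/2$ on both $L^1(\gamma)$ and $L^2(\gamma)$. The unique $L^1(\gamma)$ solution $g$ is thus given by a Neumann series that converges in $L^2(\gamma)$. By Eq. 6, we also get $\gamma(\sigma^2)<\infty$.

Define $\bar\Delta_n$ from the second chain in the same way as $\Delta_n$. Since $X_{L+T}=Y_T$,
$$Z-L\pi(f)=g(X_0)-g(Y_0)+\sum_{t<L+T}\Delta_t-\sum_{n<T}\bar\Delta_n.\tag{16}$$
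The two stopped martingales have second moments $\mathbb E\sum_{t<L+T}\sigma^2(X_t)$ and $\mathbb E\sum_{n<T}\sigma^2(Y_n)$. Both are finite by Eq. 3, so $Z\in L^2$.

**Part (a), necessity.** Suppose $Z\in L^2$. Taking conditional expectations term by term in Eq. 14 gives
$$Z_n:=\mathbb E[Z\mid\mathcal G_{L+n}]=\sum_{t=1}^{L+n}h(u^{(t)})-\sum_{t=1}^nh(\bar u^{(t)})+g(X_{L+n})-g(Y_n).$$
The variable $Z_0$ is in $L^2$, and its term $g(Y_0)$ is independent of the rest. Hence $g\in L^2(\gamma)$, and so $\gamma(\sigma^2)<\infty$.

The increments are $Z_{n+1}-Z_n=\Delta_{L+n}-\bar\Delta_n$. By their orthogonality and the triangle inequality for conditional $L^2$ norms,
$$\sum_{n\ge0}\mathbb E\big(\sigma(X_{L+n})-\sigma(Y_n)\big)^2\le\mathbb EZ^2.$$
Apply Eq. 15 to $\psi=\sigma_m^2$, where $\sigma_m=\sigma\wedge m$. Factor the difference of squares, and use the Cauchy–Schwarz inequality followed by Eq. 3:
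$$\begin{aligned}L\pi(\sigma_m^2)&\le\sum_{t<L}K^{2t}\gamma(\sigma^2)+(\mathbb EZ^2)^{1/2}\Big(\mathbb E\sum_{n<T}\big(\sigma_m(X_{L+n})+\sigma_m(Y_n)\big)^2\Big)^{1/2}\\&\le C+C\big(1+\pi(\sigma_m^2)\big)^{1/2}.\end{aligned}$$
The constant $C$ does not depend on $m$. Therefore $\pi(\sigma_m^2)$ is bounded in $m$, and $v<\infty$.

**Part (b).** In Eq. 16, the sum $\sum_{t<L}\Delta_t$ has variance $\sum_{t<L}\mathbb E\sigma^2(X_t)=Lv+o(L)$ by Lemma 1. We show that the remaining terms have second moments $o(L)$.

For $g(X_0)-g(Y_0)$ this is immediate. For $\sum_{n<T}\bar\Delta_n$ it follows from Eq. 3 and $\mathbb ET=o(L)$. Finally, for every $m$,
$$\mathbb E\sum_{L\le t<L+T}\sigma^2(X_t)\le m\,\mathbb ET+\gamma(\sigma^2)+(1+L+\mathbb ET)\,\Lambda\big(\sigma^2\mathbf 1\{\sigma^2>m\}\big).$$
Divide by $L$, let $L\to\infty$, and then let $m\to\infty$; the limit is zero. Thus $L\operatorname{Var}\hat H\to v$, and Proposition 1 gives the claim.

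**Part (c).** Let $\psi\in L^2(\pi+\gamma)$ satisfy $\gamma(w^2\tilde\psi^2)<\infty$. If $\omega(\varphi)=0$, the Cauchy–Schwarz inequality and Eq. 8 give
$$\langle\tilde\psi,\varphi\rangle^2\le\gamma\big((w+w^2)\tilde\psi^2\big)\,\omega(\varphi^2)\le C\,\mathcal E_R(\varphi).$$
So $V(\psi)<\infty$ by Lemma 3. Take $\psi=F$ when $w$ is bounded and $\psi=f$ in the second case, and use Eq. 13. ∎

### B.6 Proof of Proposition 3

The density of $\pi$ is at most $\exp\{-(1-a)|\xi|^2/2+o(|\xi|^2)\}$, so $f\in L^2(\pi+\gamma)$. Propositions 1 and 2 therefore apply. By Eq. 13, it remains to decide when $V(f)$ is finite.

If $a<1/2$, then $\gamma(w^2\tilde f^2)<\infty$ and Proposition 2(c) suffices. From now on, let $a\ge1/2$.

**The escape exponent.** Define
$$J(c)=\frac{(c-\beta)^2}{1-\beta^2}+a(1-c^2),\qquad j(\beta)=\min_{0\le c\le1}J(c).$$
For $y\in(0,1)$ and $b\in[0,1)$, also define
$$G(y,b)=y-\frac{yb^2}{1-y(1-b^2)}=\frac{y(1-y)(1-b^2)}{1-y(1-b^2)},$$
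which is strictly decreasing in $b$. The function $J$ is a convex quadratic, and there are two cases.

- If $a(1+\beta)\le1$, the minimizer is $\beta/(1-a(1-\beta^2))$, and $j(\beta)=G(a,\beta)$.
- Otherwise the minimizer is $1$, and $j(\beta)=\frac{1-\beta}{1+\beta}=G\big(\frac1{1+\beta},\beta\big)$.

Hence $j(\beta)=G(y_\beta,\beta)$ with $y_\beta=a\wedge\frac1{1+\beta}$, and $j$ is continuous and strictly decreasing. The value $\beta_\star(a)$ falls in the first case when $a\le2/3$ and in the second otherwise. In both cases, substitution gives $j(\beta_\star)=1-a$.

**Part (a).** Let $\beta>\beta_\star$. Choose $c\in(0,1)$ and $\kappa$ with $J(c)<\kappa<1-a$, and let $\mu(d\xi)=e^{-\kappa|\xi|^2/2}\pi(d\xi)$. We claim that
$$\mu(\varphi^2)\le C\,\mathcal E(\varphi)\qquad\text{for all }\varphi\in L^2(\pi)\text{ with }\omega(\varphi)=0.\tag{17}$$

Let $W(\xi,\cdot)$ be uniform on the unit ball centered at $c\xi$. Since $\Phi$ is continuous and homogeneous, the following hold uniformly for $\zeta$ in that ball:
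$$\log\frac{w(\xi)\wedge w(\zeta)}{w(\xi)}\ge-\frac{a(1-c^2)}2|\xi|^2+o(|\xi|^2),\qquad\log p_\beta(\zeta\,|\,\xi)=-\frac{(c-\beta)^2}{2(1-\beta^2)}|\xi|^2+o(|\xi|^2).$$
Using $\kappa>J(c)$, and local boundedness of $\log w$ for bounded $\xi$, we deduce that
$$\big(w(\xi)\wedge w(\zeta)\big)\,p_\beta(\zeta\,|\,\xi)\ge C^{-1}w(\xi)\,e^{-\kappa|\xi|^2/2}\qquad\text{whenever }|\zeta-c\xi|\le1.$$
Integrate the inequality $\varphi(\xi)^2\le2(\varphi(\xi)-\varphi(\zeta))^2+2\varphi(\zeta)^2$ against $\mu(d\xi)W(\xi,d\zeta)$. By Eq. 7,
$$\mu(\varphi^2)\le C\,\mathcal E_{D_\beta}(\varphi)+2\,\mu W(\varphi^2).\tag{18}$$

We now absorb the last term. Let
$$\Psi(\xi)=\Phi(\xi)-\tfrac{1+\kappa}2|\xi|^2\le-\tfrac{1+\kappa-a}2|\xi|^2.$$
The log-density of $\mu$ at $\zeta$ is $\Psi(\zeta)+o(|\zeta|^2)$. The density of $\mu W$ at $\zeta$ is a constant times the $\mu$-mass of the ball with center $\zeta/c$ and radius $1/c$. Its logarithm is therefore $c^{-2}\Psi(\zeta)+o(|\zeta|^2)$.

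Since $c<1$, the ratio $d(\mu W)/d\mu$ tends to zero at infinity. On a bounded set, $\mu W$ is at most a multiple of $\omega$. Hence $\mu W\le\mu/4+C\omega$. Insert this into Eq. 18 and subtract $\mu(\varphi^2)/2$, which is finite because $\mu\le\pi$. Applying Eq. 8 then proves Eq. 17.

Finally,
$$\langle\tilde f,\varphi\rangle^2\le\pi\big(\tilde f^2e^{\kappa|\xi|^2/2}\big)\,\mu(\varphi^2),$$
and the first factor is finite because $\kappa<1-a$. Eq. 17 and Lemma 3 give $V(f)<\infty$.

**Part (b).** Let $\rho(\xi)=\mathbb P(X_1\ne\xi\mid X_0=\xi)$. For almost every $\xi$, given $X_0=\xi$, the variable $g_f(X_1)-Pg_f(\xi)$ has mean zero and equals $\tilde f(\xi)$ on $\{X_1=\xi\}$. The Cauchy–Schwarz inequality on the complementary event gives
$$\operatorname{Var}\big(g_f(X_1)\mid X_0=\xi\big)\ge\frac{(1-\rho(\xi))^2}{\rho(\xi)}\,\tilde f(\xi)^2.\tag{19}$$

Take $e$ as in Eq. 5 and let $|\xi-te|\le1$. Uniformly on this ball, $\log w(\xi)=at^2/2+o(t^2)$.

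Consider a candidate $\zeta$ generated from $\xi$ in either half of an iteration. Given the retained position, it has law $\mathcal N(b\xi,(1-b^2)I)$ for some $b\in\{0,\beta,\dots,\beta^{K-1}\}$. It is selected with probability at most
$$1\wedge\frac{w(\zeta)}{w(\xi)}\le\Big(\frac{w(\zeta)}{w(\xi)}\Big)^{\lambda},\qquad\lambda:=y_\beta/a\in(0,1].$$
For every $a'\in(a,1)$, we have $w(\zeta)\le Ce^{a'|\zeta|^2/2}$. For $y\in(0,1)$, Gaussian integration gives
$$\mathbb Ee^{y|\zeta|^2/2}=\big(1-y(1-b^2)\big)^{-d/2}\exp\bigg\{\frac{yb^2|\xi|^2}{2(1-y(1-b^2))}\bigg\}.$$
Use this with $y=\lambda a'$, let $t\to\infty$, and then let $a'\downarrow a$. It follows that the candidate is selected with probability at most $\exp\{-G(y_\beta,b)t^2/2+o(t^2)\}$.

Since $b\le\beta$, we have $G(y_\beta,b)\ge j(\beta)$. To leave $\xi$, the chain must select one of at most $2(K-1)$ candidates generated from $\xi$. A union bound gives
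$$\rho(\xi)\le\exp\{-j(\beta)t^2/2+o(t^2)\}.$$
On the same ball, $\pi$ has density $\exp\{-(1-a)t^2/2+o(t^2)\}$. By Eq. 19,
$$V(f)\ge\exp\Big\{\frac{j(\beta)-(1-a)}2\,t^2+o(t^2)\Big\}\int_{|\xi-te|\le1}\tilde f(\xi)^2\,d\xi.$$
For $\beta<\beta_\star$ we have $j(\beta)>1-a$, so Eq. 5 makes the right side unbounded in $t$. Thus $V(f)=\infty$, and $\operatorname{Var}\hat H=\infty$ by Proposition 2(a).

**Part (c).** Choose $i$ with $\beta_i=1-2^{-i}>\beta_\star(a)$. The mixture satisfies $\mathcal E_D\ge2^{-i}\mathcal E_{D_{\beta_i}}$. Therefore Eq. 17 holds for it too, and the proof ends as in part (a). ∎
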